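\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\begin{document}

\title{Mixing a Covert and a Non-Covert User:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the coding theorem of Bounhar, Sarkiss, and Wigger for a discrete memoryless multiple-access channel with a binary-input covert user and a non-covert user, under their absolute-continuity and non-degeneracy assumptions. One moment estimate yields both the reliability and the covertness of the covert user, with no typical sets or decoding thresholds. We also give a short converse for the region of message and key rates. The region is described by the three original inequalities, but with a ternary time-sharing variable. This change is necessary: an explicit channel shows that the converse is false for the binary variable of the original statement.
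\end{abstract}

\section{Introduction}

A transmission is covert if a warden who listens to the channel cannot tell whether it takes place. On most channels, this requirement limits the message length to the order of $\sqrt n$ bits in $n$ channel uses. The work in \cite{bash} established this \emph{square-root law} for Gaussian channels. The optimal constant for discrete memoryless channels was found in \cite{wang,bloch}, and \cite{bloch} also determined the length of the secret key needed to attain it. Extensions cover multiple-access channels with only covert users \cite{arumugam_mac} and broadcast channels on which a covert message accompanies a non-covert one \cite{arumugam_bc}.

Closest to this paper is the work of Bounhar, Sarkiss, and Wigger \cite{bsw}, where a covert and a non-covert user share a receiver. It states a coding theorem \cite[Theorem~1]{bsw} and a characterization of the achievable message and key rates \cite[Theorem~2]{bsw}. Its scheme combines a typicality decoder with a threshold decoder, as does the later scheme for several covert users in \cite{bsw_crowd}; see also \cite{bsw_three}. The analysis in \cite{bsw} builds on \cite{bloch}. It requires separate tail bounds for decoding and for resolvability, and an approximate triangle inequality for divergences that loses a factor $n$. The converse in \cite{bsw} uses both a lower and an upper bound on the warden's divergence, a case analysis of diverging parameters, and two cardinality reductions.

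In this paper, we prove the coding theorem in full and determine the rate region by a shorter route, based on the following observations.
\begin{itemize}
\item The covert user's error probability and the resolvability error are bounded by the moments of orders $-\rho$ and $\rho$ of a likelihood ratio. One Taylor expansion evaluates both.
\item On average over its codebook, the covert user is invisible also to the legitimate receiver. The non-covert message thus needs to be analyzed only when the covert user is silent.
\item The warden's divergence \emph{equals} the resolvability error plus a sum of independent terms, so no triangle inequality is needed.
\item In the converse, we scale the input probabilities by the divergence that the code actually produces. A lower bound on this divergence then suffices, and a change of variables makes the parameter set compact.
\end{itemize}

Our converse differs from the statement of \cite[Theorem~2]{bsw} in one point. Its time-sharing variable takes three values instead of two. We show by an example that the statement with two values is false, and that its region becomes correct once it is replaced by its convex hull.

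Several tools are borrowed, although we include their proofs. The two random-coding bounds of Lemma~\ref{lem:oneshot} are a weak form of Gallager's bound \cite{gallager} and Hayashi's resolvability bound \cite{hayashi}. The expansion \eqref{eq:taylorD} and the information inequalities that open the converse are those of \cite{wang,bloch,bsw}. The splitting \eqref{eq:split} is used for Gaussian channels in \cite{yu}. Scaling by a prescribed divergence budget appears in \cite{wang,steinberg}, and confining covert users to a part of the block, which we use in Lemma~\ref{lem:card}, appears in \cite{bsw_three,bsw_crowd}. Our contribution is the shorter argument built from these tools, together with the sharp cardinality bound.

\emph{Notation:} Logarithms are natural, and pmf stands for probability mass function. We write $\D(\cdot\|\cdot)$ for divergence, $\I(\cdot;\cdot)$ for mutual information, $\mathbb{H}_b$ for binary entropy, and $P\ll Q$ for absolute continuity. We set $\chi_2(P\|Q)\triangleq\sum_{v:Q(v)>0}(P(v)-Q(v))^2/Q(v)$. (The denominator $P(v)$ printed in \cite{bsw} is a misprint; compare \cite{bloch,bsw_crowd}.)

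\section{Problem Setup}

We use the model of \cite{bsw}. A memoryless channel $W_{YZ|X_1X_2}$ has inputs $X_1\in\{0,1\}$ and $X_2\in\mathcal X_2$, an output $Y$ at the legitimate receiver, and an output $Z$ at the warden. All alphabets are finite. The messages $W_1,W_2$ and the key $S$ are independent and uniform over sets of sizes $M_1,M_2$, and $K$.

User~2 always sends a codeword $x_2^n(W_2)$. User~1 sends $0^n$ under hypothesis $\mathcal H=0$ and a codeword $x_1^n(W_1,S)$ under $\mathcal H=1$. From $Y^n$, $S$, and $\mathcal H$, the receiver estimates $W_2$ if $\mathcal H=0$ and $(W_1,W_2)$ if $\mathcal H=1$. The corresponding error probabilities are $P_{e0}$ and $P_{e1}$.

The warden is given $W_2$. Under $\mathcal H=1$ and $W_2=w_2$, its observation has the pmf
\begin{equation*}
\widehat Q_{w_2}\triangleq\frac1{M_1K}\sum_{w_1,s}W_{Z|X_1X_2}^{\otimes n}\big(\cdot|x_1^n(w_1,s),x_2^n(w_2)\big).
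\end{equation*}
Covertness is measured by
\begin{equation*}
\delta_{n,w_2}\triangleq\D\Big(\widehat Q_{w_2}\,\Big\|\,W_{Z|X_1X_2}^{\otimes n}\big(\cdot|0^n,x_2^n(w_2)\big)\Big),
\end{equation*}
and $\bar\delta_n$ denotes the average of $\delta_{n,w_2}$ over $w_2$.

\begin{definition}
A nonnegative triple $(r_1,r_2,k)$ is achievable if some sequence of codes has $P_{e0}\to0$, $P_{e1}\to0$, $\max_{w_2}\delta_{n,w_2}\to0$, and
\begin{gather*}
r_1\le\liminf_{n\to\infty}\frac{\log M_1}{\sqrt{n\bar\delta_n}},\qquad
r_2\le\liminf_{n\to\infty}\frac{\log M_2}{n},\\
k\ge\limsup_{n\to\infty}\frac{\log K}{\sqrt{n\bar\delta_n}}.
\end{gather*}
Here and below, $0/0=0$.
\end{definition}

\section{Main Result and Examples}

For $V\in\{Y,Z\}$, $x\in\mathcal X_2$, and $\alpha\in[0,1]$, let
\begin{equation*}
Q^V_{\alpha,x}\triangleq(1-\alpha)W_{V|X_1X_2}(\cdot|0,x)+\alpha W_{V|X_1X_2}(\cdot|1,x).
\end{equation*}
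As in \cite{bsw}, we assume throughout that for both $V$ and all $x$,
\begin{equation}\label{eq:assume}
Q^V_{1,x}\ll Q^V_{0,x}\quad\text{and}\quad Q^V_{1,x}\ne Q^V_{0,x}.
\end{equation}
The following quantities are therefore finite and positive:
\begin{align*}
D_V(x)&\triangleq\D(Q^V_{1,x}\|Q^V_{0,x}),\\
\chi_{2,V}(x)&\triangleq\chi_2(Q^V_{1,x}\|Q^V_{0,x}).
\end{align*}
A \emph{strategy} consists of a finite set $\mathcal T$, a pmf $P_{TX_2}$ on $\mathcal T\times\mathcal X_2$, and numbers $\epsilon_t\ge0$ for $t\in\mathcal T$. We associate with it
\begin{align*}
R&\triangleq\I(X_2;Y\mid X_1=0,T),\\
A_V&\triangleq\E[\epsilon_TD_V(X_2)],\qquad V\in\{Y,Z\},\\
\Gamma&\triangleq\E[\epsilon_T^2\,\chi_{2,Z}(X_2)].
\end{align*}
The numbers $A_Y,A_Z,\Gamma$ are either all positive or all zero.

\subsection{Main Results}

\begin{theorem}\label{th:code}
Fix a strategy and a sequence $\omega_n\to0$ with $\ell_n\triangleq\omega_n\sqrt n\to\infty$. Let $\xi_n\in(0,1)$ satisfy $\xi_n\ge\ell_n^{-1/4}$ for large $n$, as any constant does. Let the positive integers $M_1,M_2,K$ satisfy
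\begin{align}
\log M_2&\le(1-\xi_n)\,nR,\label{eq:M2}\\
\log M_1&\le(1-\xi_n)\,\ell_nA_Y,\label{eq:M1}\\
\log M_1+\log K&\ge(1+\xi_n)\,\ell_nA_Z.\label{eq:K}
\end{align}
Then there are a constant $c>0$ and codes of these sizes such that $P_{e0}\to0$, $P_{e1}\to0$, and, for large $n$,
\begin{equation}\label{eq:delta}
\max_{w_2}\Big|\delta_{n,w_2}-\frac{\omega_n^2}2\Gamma\Big|\le e^{-c\xi_n^2\ell_n}+\omega_n^2\ell_n^{-1/4}.
\end{equation}
In particular, $\max_{w_2}\delta_{n,w_2}\to0$.
\end{theorem}
\begin{IEEEproof}
The code is constructed in Section~\ref{sec:scheme} and analyzed in Appendix~\ref{app:analysis}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:code} contains \cite[Theorem~1]{bsw}, which assumes $|\mathcal T|=2$ and $\ell_n-\log n\to\infty$. To see this, take for $\xi_n$ the smallest of the three slack parameters there, and round $M_1,M_2$ down and $K$ up. The choice $\xi_n=\ell_n^{-1/4}$ gives a single sequence of codes with vanishing slack. Moreover, $\omega_n^2\ge1/n$ for large $n$, so \eqref{eq:delta} implies
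\begin{equation}\label{eq:equiv}
\bar\delta_n=(1+o(1))\,\omega_n^2\Gamma/2
\end{equation}
whenever $\Gamma>0$ and $\xi_n^2\ell_n/\log n\to\infty$.
\end{remark}

\begin{theorem}\label{th:region}
A nonnegative triple $(r_1,r_2,k)$ is achievable if and only if some strategy with $|\mathcal T|=3$ and $\epsilon_t\in[0,1]$ satisfies
\begin{equation}\label{eq:region}
r_2\le R,\quad r_1\le\frac{\sqrt2A_Y}{\sqrt\Gamma},\quad k\ge\frac{\sqrt2(A_Z-A_Y)}{\sqrt\Gamma}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For achievability, apply Theorem~\ref{th:code} with $\omega_n=n^{-1/4}$ and $\xi_n=\ell_n^{-1/4}$, choosing the largest admissible $M_1,M_2$ and then the smallest admissible $K$. Then $(\log M_2)/n\to R$. If $\Gamma=0$, then $M_1=K=1$ and we are done. Otherwise,
\begin{equation*}
\frac{\log M_1}{\ell_n}\to A_Y,\qquad\frac{\log K}{\ell_n}\to\max\{A_Z-A_Y,0\},
\end{equation*}
and $\sqrt{n\bar\delta_n}/\ell_n\to\sqrt{\Gamma/2}$ by \eqref{eq:equiv}. Section~\ref{sec:converse} gives the converse.
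\end{IEEEproof}

The bounds \eqref{eq:region} do not change when all $\epsilon_t$ are multiplied by the same positive number. The restriction $\epsilon_t\le1$ is thus immaterial, and we may instead normalize to $\Gamma\in\{0,2\}$. Then \eqref{eq:region} implies
\begin{equation}\label{eq:linear}
r_2\le R,\quad r_1\le A_Y,\quad k\ge A_Z-A_Y,\quad\Gamma\le2.
\end{equation}
The next lemma, with $\gamma=2$, leads from \eqref{eq:linear} back to \eqref{eq:region}.

\begin{lemma}\label{lem:card}
A strategy with $0<\Gamma\le\gamma$ can be replaced by one with $|\mathcal T|=3$ and $\Gamma=\gamma$, without changing $A_Y$ or $A_Z$ and without decreasing $R$.
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:card} gives the construction.
\end{IEEEproof}

\begin{remark}\label{rem:hull}
Let $\mathcal R_m$ be the set of real triples that satisfy \eqref{eq:region} for some strategy with $|\mathcal T|=m$. The region in \cite[Theorem~2]{bsw} is $\mathcal R_2$, and $\mathcal R_3$ is its convex hull. Indeed, time-sharing between strategies averages $(R,A_Y,A_Z,\Gamma)$, so $\mathcal R_3$ is convex by \eqref{eq:linear} and Lemma~\ref{lem:card}. Conversely, fix $P_{X_2|T}$ and the $\epsilon_t$. The pmfs $P_T$ with a given value of $\Gamma$ form a polytope on which the bounds \eqref{eq:region} are linear, and its vertices have at most two nonzero entries.
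\end{remark}

\subsection{Examples}

The proofs of Theorems~\ref{th:code} and~\ref{th:region} do not depend on the following examples. The first one shows that $|\mathcal T|=2$ is insufficient in Theorem~\ref{th:region}.

\begin{example}\label{ex:three}
Let $\mathcal X_2=\{1,2,3,4\}$ and $Y=(Y',Y'')$, where $Y',Y'',Z$ are conditionally independent bits given the inputs.
\begin{itemize}
\item $Y'$ is uniform if $x_2\le2$ and equals $x_2-3$ otherwise.
\item $Y''$ is Bernoulli$(1/5)$ if $x_1=0$ and Bernoulli$(b_{x_2})$ if $x_1=1$.
\item $Z$ is Bernoulli$(q_{x_2})$ if $x_1=0$ and equals $1$ if $x_1=1$.
\end{itemize}
As $b_x$ runs through $(1/5,1)$, $D_Y(x)$ takes every value in $(0,\log5)$. We can thus realize the following values, where $f\triangleq2D_Y-D_Z$. Assumption \eqref{eq:assume} holds.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$x$&$q_x$&$\chi_{2,Z}$&$D_Z$&$D_Y$&$f$\\
\midrule
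$1$&$1/2$&$1$&$\log2$&$\log2$&$\log2$\\[2pt]
$2$&$1/5$&$4$&$\log5$&$\frac12\log20$&$2\log2$\\[2pt]
$3,4$&$1/2$&$1$&$\log2$&$\frac12\log2$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Take $X_2$ uniform, $T=\min\{X_2,3\}$, and $(\epsilon_1,\epsilon_2,\epsilon_3)=(2,1,0)$. This strategy has $\Gamma=2$ and achieves
\begin{equation}\label{eq:point}
r_2=\tfrac12\log2,\quad k=\tfrac18\log\tfrac54,\quad r_1=k+\log2.
\end{equation}

Now consider any strategy that satisfies \eqref{eq:linear} for this triple. When $X_1=0$, the bit $Y''$ is independent noise, so $R\le\Pr(X_2\ge3)\log2$. Hence $\Pr(X_2\le2)\le1/2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\log2=r_1-k&\le\E[\epsilon_Tf(X_2)]\\
&\le\sqrt{\Gamma\,\E\big[f(X_2)^2/\chi_{2,Z}(X_2)\big]}\\
&=\sqrt{\Gamma\Pr(X_2\le2)}\,\log2\;\le\;\log2.
\end{align*}
Equality holds throughout. Therefore $k=A_Z-A_Y$, $\Gamma=2$, $\Pr(X_2\le2)=1/2$, and $\epsilon_T$ is almost surely a constant multiple of $f(X_2)/\chi_{2,Z}(X_2)$. It follows that $\epsilon_T$ equals $2$, $1$, and $0$ on the events $X_2=1$, $X_2=2$, and $X_2\ge3$, respectively. Then $k=\Pr(X_2=2)\cdot\frac12\log\frac54$, so these events have probabilities $1/4$, $1/4$, and $1/2$. Thus $T$ takes at least three values, and the achievable triple \eqref{eq:point} is not in $\mathcal R_2$.
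\end{example}

\begin{example}
Relation \eqref{eq:equiv} is asserted in \cite[Lemma~1]{bsw} whenever $\omega_n\to0$ and $\ell_n-\log n\to\infty$. A stronger growth condition, such as ours, is needed. Take $\ell_n=2\log n$, the largest $M_1$ and the smallest $K$ allowed by \eqref{eq:M1}--\eqref{eq:K} for a constant $\xi_n$, and $\epsilon_t>0$ so small that $M_1K\le n^{1/4}$ for large $n$. In any reliable code, some position carries a $1$ with probability at least $1/(M_1K)$. By Pinsker's inequality at this position, $\bar\delta_n$ is at least of order $n^{-1/2}$, whereas $\omega_n^2=4(\log n)^2/n$.
\end{example}

\section{Coding Scheme Achieving Theorem~\ref{th:code}}\label{sec:scheme}

\textit{Preparations:} We drop the index $n$ from $\omega_n,\ell_n,\xi_n$ and set $a\triangleq\omega/\sqrt n$, so that
\begin{equation*}
na=\ell,\qquad na^2=\omega^2.
\end{equation*}
Let $n$ be so large that $a\epsilon_t\le1/2$ for all $t$.

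\textit{Codebook generation:} Draw $T^n$ i.i.d.\ according to $P_T$. Given $T^n$, draw all codeword symbols independently, with
\begin{align*}
X_{1,i}(w_1,s)&\sim\text{Bernoulli}(a\epsilon_{T_i}),\\
X_{2,i}(w_2)&\sim P_{X_2|T}(\cdot|T_i).
\end{align*}
Call the two codebooks $\mathcal C_1$ and $\mathcal C_2$.

\textit{Encoding and Decoding:} Each active user sends its codeword. Under both hypotheses, the receiver chooses
\begin{equation*}
\widehat W_2\in\arg\max_{w_2}W_{Y|X_1X_2}^{\otimes n}\big(Y^n|0^n,X_2^n(w_2)\big).
\end{equation*}
Under $\mathcal H=1$ it then chooses
\begin{equation*}
\widehat W_1\in\arg\max_{w_1}W_{Y|X_1X_2}^{\otimes n}\big(Y^n|X_1^n(w_1,S),X_2^n(\widehat W_2)\big).
\end{equation*}
Ties go to the smallest index. In Appendix~\ref{app:summary} we fix a realization and re-encode a vanishing fraction of the messages of User~2.

\section{Converse Proof to Theorem~\ref{th:region}}\label{sec:converse}

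Consider codes that achieve $(r_1,r_2,k)$. For each $n$, let $T$ be uniform over $\{1,\dots,n\}$ and let $P_{X_2|T}(\cdot|i)$ be the pmf of $X_{2,i}$. This determines $R$. Under $\mathcal H=0$ the key is independent of $(W_2,Y^n)$, so Fano's inequality and memorylessness give
\begin{equation}\label{eq:c2}
(1-P_{e0})\log M_2\le nR+\log2.
\end{equation}
If $r_1=0$, then \eqref{eq:region} follows with all $\epsilon_t=0$ and with $P_{TX_2}$ maximizing $R$. Assume thus that $r_1>0$, so that $M_1\ge2$ for large $n$. From now on, all probabilities refer to $\mathcal H=1$, and $\alpha_i\triangleq\Pr(X_{1,i}=1)$.

\textit{Bound on the divergence:} By subadditivity of entropy, the divergence from a product pmf is at least the sum of the divergences of the marginals:
\begin{equation*}
\delta_{n,w_2}\ge\sum_{i=1}^n\D\big(Q^Z_{\alpha_i,x_{2,i}(w_2)}\big\|Q^Z_{0,x_{2,i}(w_2)}\big).
\end{equation*}
By Pinsker's inequality and \eqref{eq:assume}, the $i$-th term is at least a fixed positive multiple of $\alpha_i^2$. Hence $\max_i\alpha_i\to0$. Applying the expansion \eqref{eq:taylorD} and averaging over $w_2$, we get
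\begin{equation}\label{eq:cdelta}
\sum_i\alpha_i^2\,\E[\chi_{2,Z}(X_{2,i})]\le(2+o(1))\,\bar\delta_n.
\end{equation}

\textit{Bounds on $M_1$ and $K$:} For $V\in\{Y,Z\}$,
\begin{multline}\label{eq:identity}
\sum_i\alpha_i\E[D_V(X_{2,i})]=\I(W_1,S;V^n\mid W_2)\\
+\E\Big[\D\Big(P_{V^n|W_2}\Big\|\prod_iQ^V_{0,X_{2,i}}\Big)\Big].
\end{multline}
Indeed, both sides equal the expectation of $\sum_i\log\big(Q^V_{X_{1,i},X_{2,i}}(V_i)/Q^V_{0,X_{2,i}}(V_i)\big)$, the left one because $X_1^n$ and $X_2^n$ are independent.

By Fano's inequality,
\begin{equation*}
(1-P_{e1})\log M_1\le\I(W_1,S;Y^n\mid W_2)+\mathbb H_b(P_{e1}),
\end{equation*}
and $\mathbb H_b(P_{e1})=o(\log M_1)$ because $M_1\ge2$. Also, $\I(W_1,S;Z^n\mid W_2)\le\log(M_1K)$. The last term in \eqref{eq:identity} is nonnegative for $V=Y$ and equals $\bar\delta_n$ for $V=Z$. Thus
\begin{align}
\log M_1&\le(1+o(1))\sum_i\alpha_i\E[D_Y(X_{2,i})],\label{eq:c1}\\
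\log(M_1K)&\ge\sum_i\alpha_i\E[D_Z(X_{2,i})]-\bar\delta_n.\label{eq:cK}
\end{align}

\textit{Asymptotic analysis:} By \eqref{eq:c1} some $\alpha_i$ is positive, so $\bar\delta_n>0$. Complete $P_{TX_2}$ to a strategy by setting
\begin{equation*}
\epsilon_i\triangleq\alpha_i\sqrt{n/\bar\delta_n}.
\end{equation*}
Then \eqref{eq:cdelta} says that $\Gamma\le2+o(1)$, so $A_Y=O(\sqrt\Gamma)$ is bounded. The sums in \eqref{eq:c1} and \eqref{eq:cK} equal $A_Y\sqrt{n\bar\delta_n}$ and $A_Z\sqrt{n\bar\delta_n}$. Since $\bar\delta_n/\sqrt{n\bar\delta_n}\to0$, these two bounds and \eqref{eq:c2} show that the $n$-th strategy satisfies \eqref{eq:linear} up to terms $o(1)$. By Lemma~\ref{lem:card} with $\gamma=\Gamma$, so does a strategy with $|\mathcal T|=3$.

Describe the latter by $p_t\triangleq P_T(t)$, $P_t\triangleq P_{X_2|T}(\cdot|t)$, and $u_t\triangleq\epsilon_t\sqrt{p_t}$. The quantities $R$,
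\begin{equation*}
A_V=\sum_tu_t\sqrt{p_t}\,\E_{P_t}[D_V],\quad\Gamma=\sum_tu_t^2\,\E_{P_t}[\chi_{2,Z}]
\end{equation*}
are continuous in these variables. The $u_t$ are bounded, because $\Gamma$ is bounded and $\min_x\chi_{2,Z}(x)>0$. Pass to a limit point, and put $\epsilon_t=u_t/\sqrt{p_t}$ if $p_t>0$ and $\epsilon_t=0$ otherwise. Letters with $p_t=0$ contribute nothing to the limits of $R$ and $A_V$, and dropping them can only decrease $\Gamma$. The resulting strategy thus satisfies \eqref{eq:linear} exactly, and $\Gamma>0$ since $A_Y\ge r_1>0$. Lemma~\ref{lem:card} with $\gamma=2$ now gives \eqref{eq:region}, and rescaling brings the $\epsilon_t$ into $[0,1]$.\hfill\IEEEQED

\section{Summary and Discussion}

We proved the coding theorem of \cite{bsw} from two random-coding inequalities and two Taylor expansions, under Assumption \eqref{eq:assume} and for every $\omega_n\to0$ with $\omega_n\sqrt n\to\infty$. Covertness holds uniformly over the non-covert messages, and the decoder for these messages uses neither the key nor the hypothesis. The rate region is given by the inequalities of \cite{bsw} with three time-sharing values, and two values do not suffice in general.

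Our counterexample has four inputs at the non-covert user. We have not determined whether two time-sharing values suffice when this user has binary inputs, as in the numerical examples of \cite{bsw}.

\begin{thebibliography}{12}

\bibitem{bash}
B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.

\bibitem{wang}
L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3493--3503, 2016.

\bibitem{bloch}
M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, pp.~2334--2354, 2016.

\bibitem{arumugam_mac}
K.~S.~K. Arumugam and M.~R. Bloch, ``Covert communication over a $K$-user multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7020--7044, 2019.

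\bibitem{arumugam_bc}
K.~S.~K. Arumugam and M.~R. Bloch, ``Embedding covert information in broadcast communications,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~14, no.~10, pp.~2787--2801, 2019.

\bibitem{bsw}
A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Mixing a covert and a non-covert user,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~2577--2582; arXiv:2305.06268.

\bibitem{bsw_crowd}
A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Whispering secrets in a crowd: Leveraging non-covert users for covert communications,'' arXiv:2408.12962, 2024.

\bibitem{bsw_three}
A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Covert multi-access communication with a non-covert user,'' arXiv:2404.14056, 2024.

\bibitem{gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.

\bibitem{hayashi}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, pp.~3989--4001, 2011.

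\bibitem{yu}
X.~Yu, C.~Ying, S.~Wei, and X.-P. Zhang, ``First- and second-order bounds for covert communication over AWGN channels,'' arXiv:2305.17924.

\bibitem{steinberg}
Y.~Steinberg and M.~Wigger, ``Covert capacity of degraded broadcast channels,'' arXiv:2605.09353, 2026.

\end{thebibliography}

\appendices

\section{Analysis of the Coding Scheme in Section~\ref{sec:scheme}}\label{app:analysis}

Constants in $O(\cdot)$ depend only on the channel and the strategy. Expectations include the random choice of the code.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:oneshot}
Let all alphabets be finite. Given a random variable $U$, draw $X(1),\dots,X(N)$ i.i.d.\ from $P_{X|U}$. For an independent uniform index $J$, let $V$ be the output of a channel $P_{V|XU}$ with input $(X(J),U)$. Put
\begin{gather*}
\Lambda\triangleq\frac{P_{V|XU}(V|X(J),U)}{P_{V|U}(V|U)},\\
\widehat Q\triangleq\frac1N\sum_mP_{V|XU}(\cdot|X(m),U),
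\end{gather*}
and let $\widehat J$ be a maximum-likelihood estimate of $J$ from $V$, $U$, and the codebook. For $0<\rho\le1$,
\begin{align}
\Pr(\widehat J\ne J)&\le N^\rho\,\E[\Lambda^{-\rho}],\label{eq:pack}\\
\E\big[\D\big(\widehat Q\|P_{V|U}(\cdot|U)\big)\big]&\le\rho^{-1}N^{-\rho}\,\E[\Lambda^\rho].\label{eq:cover}
\end{align}
\end{lemma}
\begin{IEEEproof}
Define $\Lambda_m$ like $\Lambda$, with $X(m)$ in place of $X(J)$. The left side of \eqref{eq:cover} equals $\E[\log(\frac1N\sum_m\Lambda_m)]$. By symmetry we may take $J=1$ in both bounds. Condition on $(U,X(1),V)$. Each $\Lambda_m$ with $m\ne1$ then has mean $1$.

An error requires $\sum_{m\ne1}\Lambda_m\ge\Lambda$. By Markov's inequality, this has conditional probability at most $\min\{1,N/\Lambda\}\le(N/\Lambda)^\rho$, which proves \eqref{eq:pack}. By Jensen's inequality, the conditional mean of $\log(\frac1N\sum_m\Lambda_m)$ is at most $\log(1+\Lambda/N)$. Now \eqref{eq:cover} follows from $\rho\log(1+x)\le\log(1+x^\rho)\le x^\rho$.
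\end{IEEEproof}

\begin{lemma}\label{lem:taylor}
Fix $V\in\{Y,Z\}$ and $x\in\mathcal X_2$, and write $Q_\alpha$ for $Q^V_{\alpha,x}$. Let $X_1$ be Bernoulli$(\alpha)$ and let $V\sim Q_{X_1}$ given $X_1$. Uniformly over $0\le\alpha\le1/2$ and $|\rho|\le1/2$,
\begin{align}
\D(Q_\alpha\|Q_0)&=\tfrac12\alpha^2\chi_{2,V}(x)+O(\alpha^3),\label{eq:taylorD}\\
\E\Big[\Big(\frac{Q_{X_1}(V)}{Q_\alpha(V)}\Big)^{\!\rho}\Big]&=1+\alpha\rho D_V(x)+O(\alpha\rho^2+\alpha^2).\label{eq:taylorM}
\end{align}
\end{lemma}
\begin{IEEEproof}
On the support of $Q_0$, let $L\triangleq Q_1/Q_0$ and
\begin{equation}\label{eq:G}
G\triangleq Q_\alpha/Q_0=1+\alpha(L-1)\ge1/2.
\end{equation}
The function $L$ is bounded, $\E_{Q_0}[L-1]=0$ by \eqref{eq:assume}, and $\E_{Q_0}[(L-1)^2]=\chi_{2,V}(x)$. Averaging
\begin{equation*}
G\log G=\alpha(L-1)+\tfrac12\alpha^2(L-1)^2+O(\alpha^3)
\end{equation*}
under $Q_0$ gives \eqref{eq:taylorD}. Since $G^{-\rho}=1-\rho\alpha(L-1)+O(\alpha^2)$, the left side of \eqref{eq:taylorM} is
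\begin{multline*}
\E_{Q_0}\big[(1-\alpha+\alpha L^{1+\rho})G^{-\rho}\big]\\
=1+\alpha\big(\E_{Q_1}[L^\rho]-1\big)+O(\alpha^2).
\end{multline*}
Finally, $\E_{Q_1}[L^\rho]=1+\rho D_V(x)+O(\rho^2)$, because $\log L$ is bounded on the support of $Q_1$.
\end{IEEEproof}

For User~1, we apply Lemma~\ref{lem:oneshot} with $U=(T^n,X_2^n(w_2))$ and output $Y^n$ or $Z^n$. The corresponding ratio $\Lambda_V$ is a product of $n$ i.i.d.\ factors. Averaging \eqref{eq:taylorM} over $(T,X_2)$ with $\alpha=a\epsilon_T$, and using $1+x\le e^x$, we obtain for $|\rho|\le1/2$:
\begin{equation}\label{eq:moment}
\E[\Lambda_V^\rho]\le\exp\big(\rho\ell A_V+O(\rho^2\ell+\omega^2)\big).
\end{equation}
From now on $\rho\triangleq c_0\xi$, for a sufficiently small constant $c_0\in(0,1/2]$. Notice that $\xi^2n\ge\xi^2\ell\ge\sqrt\ell\to\infty$.

\subsection{Error Probability Analysis}

\textit{User 2 under $\mathcal H=0$:} If $R=0$, then $M_2=1$ and no error occurs. Otherwise, apply \eqref{eq:pack} with $U=T^n$. Here $\log\Lambda$ is a sum of $n$ bounded i.i.d.\ terms of mean $R$, so $\E[\Lambda^{-\rho}]=(1-\rho R+O(\rho^2))^n$. By \eqref{eq:M2},
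\begin{equation*}
\E[P_{e0}]\le\exp\big(-\rho\xi nR+O(\rho^2n)\big)\to0.
\end{equation*}
If $\Gamma=0$, then $M_1=1$, User~1 sends only zeros, all $\delta_{n,w_2}$ vanish, and the proof is complete. Assume thus that $A_Y,A_Z,\Gamma>0$.

\textit{User 2 under $\mathcal H=1$:} The event $\widehat W_2\ne W_2$ is the same function of $(T^n,\mathcal C_2,W_2,Y^n)$ under both hypotheses. Given the first three entries, $Y^n$ has the pmf $\prod_iQ^Y_{a\epsilon_{T_i},X_{2,i}}$ under $\mathcal H=1$ and $\prod_iQ^Y_{0,X_{2,i}}$ under $\mathcal H=0$. By \eqref{eq:taylorD}, the divergence between these pmfs is $O(na^2)=O(\omega^2)$. Pinsker's inequality gives
\begin{equation*}
\Pr(\widehat W_2\ne W_2\mid\mathcal H=1)\le\E[P_{e0}]+O(\omega)\to0.
\end{equation*}

\textit{User 1:} Suppose that the second decoding step uses the true $W_2$. By \eqref{eq:pack} with $N=M_1$, \eqref{eq:moment} at $-\rho$, and \eqref{eq:M1}, it errs with probability at most
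\begin{equation*}
\exp\big(-\rho\xi\ell A_Y+O(\rho^2\ell+\omega^2)\big)\to0.
\end{equation*}
The sum of the last two bounds dominates $\E[P_{e1}]$, which therefore vanishes.

\subsection{Channel Resolvability Analysis}

Fix $w_2$ and let $\overline Q\triangleq\prod_iQ^Z_{a\epsilon_{T_i},X_{2,i}(w_2)}$. Inserting $\overline Q$ into the logarithm that defines $\delta_{n,w_2}$ yields the identity
\begin{equation}\label{eq:split}
\delta_{n,w_2}=\D(\widehat Q_{w_2}\|\overline Q)+\sum_{i=1}^nH_i,
\end{equation}
where $H_i$ is the average of $h(X_{1,i}(w_1,s),T_i,X_{2,i}(w_2))$ over all pairs $(w_1,s)$, and
\begin{equation*}
h(x_1,t,x_2)\triangleq\sum_zQ^Z_{x_1,x_2}(z)\log\frac{Q^Z_{a\epsilon_t,x_2}(z)}{Q^Z_{0,x_2}(z)}.
\end{equation*}

For the first term, \eqref{eq:cover} with $N=M_1K$, \eqref{eq:moment}, and \eqref{eq:K} give
\begin{align*}
\E\big[\D(\widehat Q_{w_2}\|\overline Q)\big]&\le\rho^{-1}e^{-\rho\xi\ell A_Z+O(\rho^2\ell+\omega^2)}\\
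&=O\big(e^{-2c\xi^2\ell}\big)
\end{align*}
for some $c>0$. The factor $\rho^{-1}=O(\ell^{1/4})$ is absorbed because $\xi^2\ell\ge\sqrt\ell$.

The $H_i$ are i.i.d., since $H_i$ depends only on $T_i$ and the $i$-th codeword symbols. By \eqref{eq:taylorD},
\begin{equation*}
\E[H_i]=\E\big[\D(Q^Z_{a\epsilon_T,X_2}\|Q^Z_{0,X_2})\big]=\tfrac12a^2\Gamma+O(a^3).
\end{equation*}
By \eqref{eq:G}, the logarithm in $h$ is $a\epsilon_t(L-1)+O(a^2)$. Hence $h=O(a)$ for $x_1=1$, and $h=O(a^2)$ for $x_1=0$ because $\E_{Q_0}[L-1]=0$. A codeword symbol equals $1$ with probability $O(a)$, so Jensen's inequality gives $\E[H_i^2]\le\E[h^2]=O(a^3)$. The sum in \eqref{eq:split} thus has mean $\omega^2\Gamma/2+O(na^3)$ and variance $O(na^3)$. Since $na^3\le\sqrt{na^3}=\omega^2\ell^{-1/2}$ for large $n$,
\begin{equation}\label{eq:L1}
\E\Big|\delta_{n,w_2}-\frac{\omega^2}2\Gamma\Big|=O\big(e^{-2c\xi^2\ell}+\omega^2\ell^{-1/2}\big).
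\end{equation}

\subsection{Summary of the Analysis}\label{app:summary}

Call $w_2$ \emph{bad} if $|\delta_{n,w_2}-\omega^2\Gamma/2|$ exceeds the right side of \eqref{eq:delta}, and let $\beta$ be the fraction of bad messages. By \eqref{eq:L1} and Markov's inequality,
\begin{equation*}
\E[\beta]=O\big(e^{-c\xi^2\ell}+\ell^{-1/4}\big)\to0.
\end{equation*}
We can therefore fix realizations of the code along which $P_{e0}+P_{e1}+\beta\to0$.

Choose one message that is not bad, and let User~2 send its codeword whenever $W_2$ is bad. Keep the decoding functions as they are. Each error probability grows by at most $\beta$, and the sizes $M_1,M_2,K$ do not change. Since $\delta_{n,w_2}$ depends on $w_2$ only through the transmitted codeword, \eqref{eq:delta} now holds. This proves Theorem~\ref{th:code}.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:card}}\label{app:card}

\textit{Reduction to three letters:} Keep $P_{X_2|T}$ and the $\epsilon_t$ fixed, and replace $P_T$ by a variable pmf $p$. Then $R(p)$, $A_Y(p)$, $A_Z(p)$, and $\Gamma(p)$ are linear in $p$. Symbols without an argument denote the original values. Put $\lambda(p)\triangleq A_Y(p)/A_Y$, and maximize
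\begin{equation*}
2\lambda(p)-\Gamma(p)/\Gamma
\end{equation*}
over all pmfs with $R(p)=R$ and $A_Z(p)=\lambda(p)A_Z$. Counting $\sum_tp_t=1$, this linear program has three equality constraints, so it has an optimal vertex $p$ with at most three nonzero entries. The original pmf is feasible and has value $1$. Hence $\lambda(p)\ge1/2$ and
\begin{equation*}
\Gamma(p)/\Gamma\le2\lambda(p)-1\le\lambda(p)^2.
\end{equation*}
Dividing all $\epsilon_t$ by $\lambda(p)$ gives a three-letter strategy with the original $R,A_Y,A_Z$ and with $\Gamma\le\gamma$.

\textit{Raising $\Gamma$ to $\gamma$:} Suppose first that $p_t\epsilon_t>0$ for all three letters. Move $(\epsilon_1,\epsilon_2,\epsilon_3)$ along a line on which the two linear functions $A_Y$ and $A_Z$ are constant. Some coordinate decreases, because $A_Y$ has positive coefficients. Stop as soon as $\Gamma=\gamma$, in which case we are done, or some $\epsilon_t=0$.

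We may thus assume that $p_3\epsilon_3=0$ and $\Gamma\le\gamma$. Since $A_Y>0$, the ratio $\theta\triangleq\Gamma/\gamma$ lies in $(0,1]$. For $t=1,2$, replace $(p_t,\epsilon_t)$ by $(\theta p_t,\epsilon_t/\theta)$. Give the remaining probability to the third letter, with $\epsilon_3=0$ and with an input pmf that maximizes $\I(X_2;Y\mid X_1=0)$. Then $A_Y$ and $A_Z$ are unchanged, $R$ does not decrease, and $\Gamma$ becomes $\Gamma/\theta=\gamma$.\hfill\IEEEQED

\end{document}
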